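\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,geometry}
\usepackage[numbers]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newcommand{\pps}{\mathrm{PPS}}
\newcommand{\rrs}{\mathrm{RRS}}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}
\title{The Price of Fair Shares in Public Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In public decision making with nonnegative additive utilities, maximizing Nash welfare can leave one of $n$ players with only an $O(\log n/n)$ fraction of her \emph{pessimistic proportional share} (PPS) or \emph{round robin share} (RRS). We ask the reverse question: how much Nash welfare, measured as the geometric mean of utilities, is lost by guaranteeing these shares in full? For PPS, the worst-case factor is exactly $n/(n!)^{1/n}$, which is less than $e$ and tends to $e$. The same holds for RRS when the players rank the issues in the same order of importance. For RRS in general, we give a polynomial time algorithm that repairs any outcome at the cost of a factor less than $11$. Finally, for private goods we show that the largest fraction of RRS that maximum Nash welfare guarantees for all $n$ is exactly $(1+\frac12+\frac16+\frac1{42}+\cdots)^{-1}\approx0.591$. This settles a question of Conitzer, Freeman, and Shah.
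\end{abstract}

\section{Introduction}

Two old ideas offer guidance to a group that must reach an agreement. One, due to \citet{Stein48}, is to promise each member a share that depends only on her own preferences and the size of the group. The other, due to \citet{Nash50}, is to maximize the product of the members' utilities. When the task is to divide private goods, the two get along well: the maximum Nash welfare (MNW) solution provides several fairness guarantees without being asked to~\cite{CKMP+16}.

\citet{CFS17} found that this harmony breaks down in \emph{public decision making}, where one alternative is chosen on each of several issues and many players may benefit from the same choice. They introduced two shares that can always be provided. The pessimistic proportional share (PPS) is what a player gets by deciding the $1/n$ fraction of the issues (rounded down) that matter least to her. The round robin share (RRS) is what she can count on if the players take turns deciding issues and she goes last. MNW can miss both by a factor of order $n/\log n$.

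This tells us that Nash welfare is a poor route to the shares. It does not tell us whether the shares are expensive, and there is reason to fear that they are. Suppose some housemates have a compromise plan for each of their free weekends. One of them falls slightly short of her share, so she is allowed to plan a weekend alone. The others lose that weekend, and now a second housemate is short. He gets a weekend too, which leaves a third one short, and so on until nothing remains of the compromise. Worse, even a single such step can divide the product of the others' utilities by nearly $n$.

We therefore ask: \emph{how much Nash welfare must a group give up in order to provide every player with her full share?} The answer is a constant factor, and for PPS the housemates' story turns out to be exactly the worst case.

\subsection{Our Results}

We measure Nash welfare by the geometric mean of the utilities. The \emph{price} of an axiom is the worst-case ratio between the maximum Nash welfare and the largest Nash welfare of an outcome satisfying the axiom.

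Our main result is that the price of PPS with $n$ players is exactly $n/(n!)^{1/n}$. This is $\sqrt2$ for two players, and it approaches $e$ from below. The same formula gives the price of RRS on \emph{ordered} instances, in which the players agree on which issues matter most, though not on how to decide them. If the players settle for an $\alpha$ fraction of these shares, the price is at most $e^\alpha$. The proof pays for the expensive steps of a repair with the cheap ones, using a potential function related to the permanent.

For RRS on arbitrary instances we do not obtain the exact price. We show that it lies between $n/(n!)^{1/n}$ and $2e^{5/3}<11$. This upper bound is algorithmic: any given outcome can be converted in polynomial time into one that satisfies RRS and loses at most this factor.

We then turn to private goods. Here MNW satisfies PPS, and the best constant fraction of RRS that it guarantees was known to lie between $1/2$ and $2/3$. \citet{CFS17} asked whether it exceeds $1/2$. We show that it equals $1/h\approx0.591$, where $h=1+\frac12+\frac16+\frac1{42}+\cdots$ is a constant familiar from bin packing. Table~\ref{tab:summary} collects the results.

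\begin{table}[ht]
\centering\small
\begin{tabular}{lcc}
\toprule
 & PPS & RRS\\
\midrule
Price, public decisions & $n/(n!)^{1/n}$ (Th.~\ref{thm:pps}) & between $n/(n!)^{1/n}$ and $11$ (Th.~\ref{thm:pps}, \ref{thm:rrs})\\
Price, ordered instances & $n/(n!)^{1/n}$ (Th.~\ref{thm:pps}) & $n/(n!)^{1/n}$ (Th.~\ref{thm:pps})\\
Fraction given by MNW, private goods & $1$ \cite{CFS17} & $1/h\approx0.591$ (Th.~\ref{thm:mnw})\\
\bottomrule
\end{tabular}
\caption{Nash welfare and the two shares. The first two rows hold for each $n$. The last row is the worst case over all $n$.}
\label{tab:summary}
\end{table}

\subsection{Related Work}

The model and both shares are due to \citet{CFS17}. \citet{Kahana26} recently proved that RRS, proportionality up to one issue, and Pareto optimality can be satisfied together, by maximizing total utility subject to individual targets. The result closest to our question is that of \citet{GKM21}. In the different model of selecting $k\ge n$ public goods from a pool, they compute in polynomial time an outcome that satisfies their version of RRS and approximates the maximum Nash welfare within a factor of $O(n)$. We know of no earlier constant bound on the price of PPS or RRS for public decisions.

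Prices of fairness are usually measured in utilitarian welfare; see \citet{BLMS21} for indivisible goods. They have been measured in Nash welfare for envy-freeness up to any good, where \citet{CGH19} lose a factor of $2$ by repairing an MNW allocation and leaving some goods unallocated, and \citet{FMP24} study the tradeoff for approximate versions of the axiom. We share the plan of repairing a good outcome, but their arguments concern envy between private bundles.

Several of our tools have earlier sources. Permanents were used to approximate Nash welfare for private goods by \citet{AOSS17}. Section~\ref{sec:rrs} uses a deterministic form of the swap rounding of \citet{CVZ10}. Section~\ref{sec:private} begins with the single-good transfers that underlie the analysis of MNW in~\cite{CKMP+16}, and continues with a variant of the dual feasible functions of \citet{FS01}. The constant $h$ is the limiting ratio of the Harmonic bin packing algorithm~\cite{LL85}, and our majorization step is in the spirit of an argument of \citet{Sound05} on Egyptian fractions.

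\section{Model}

Write $[k]=\{1,\dots,k\}$. There are players $N=[n]$ and issues $T=[m]$. Issue $t$ has a finite, nonempty set of alternatives $A^t$, and player $i$ has utility $u_i^t(a)\ge0$ for $a\in A^t$. An \emph{outcome} $\vc$ selects some $c_t\in A^t$ for each $t$, and gives player $i$ utility $u_i(\vc)=\sum_t u_i^t(c_t)$. In algorithmic statements, utilities are rational and listed explicitly.

\para{Private goods.} In this special case each issue is a good $g$, and its alternatives are its $n$ possible owners. Player $i$ gets $u_i(g)$ if she owns $g$, and nothing otherwise. We write $A_i$ for the set of goods she owns.

\subsection{Efficiency and Fairness}

An outcome is \emph{Pareto optimal} (PO) if no other outcome is at least as good for all players and better for one.

Let $u^t_{max}(i)=\max_{a\in A^t}u_i^t(a)$, and let $u^{(1)}_{max}(i)\ge\dots\ge u^{(m)}_{max}(i)$ be these $m$ numbers in sorted order. Player $i$ \emph{decides} issue $t$ if the chosen alternative gives her $u^t_{max}(i)$. An instance is \emph{ordered} if the issues can be numbered so that $u^t_{max}(i)$ is nonincreasing in $t$ for every $i$.

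\para{The two shares.} With $p=\lfloor m/n\rfloor$, define
\[
\pps_i=\sum_{k=m-p+1}^{m}u^{(k)}_{max}(i),
\qquad
\rrs_i=\sum_{k=1}^{p}u^{(kn)}_{max}(i).
\]
For $\alpha\in(0,1]$, an outcome satisfies $\alpha$-PPS if $u_i(\vc)\ge\alpha\cdot\pps_i$ for all $i$, and $\alpha$-RRS is defined likewise. We drop $\alpha$ when it is $1$. Since $\rrs_i\ge\pps_i$, RRS implies PPS.

\para{Price.} The \emph{Nash welfare} of $\vc$ is $\NW(\vc)=(\prod_i u_i(\vc))^{1/n}$. The \emph{price} of an axiom for $n$ players is the supremum of
\[
\frac{\max\{\NW(\vc):\vc\text{ is an outcome}\}}{\max\{\NW(\vc):\vc\text{ satisfies the axiom}\}}
\]
over all $n$-player instances in which the numerator is positive.

\subsection{Mechanisms}

\para{Maximum Nash welfare.} The MNW solution maximizes $\NW$. If every outcome has zero Nash welfare, it selects a largest set of players who can all receive positive utility, and maximizes the product of their utilities.

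\para{Constrained Nash welfare.} The price of a share describes the mechanism that maximizes $\NW$ among outcomes providing that share. A Pareto improvement preserves shares and cannot lower $\NW$. Hence adding PO to the requirements changes none of our prices.

\subsection{Examples}

Two examples make precise the difficulties mentioned in the introduction.

\begin{example}\label{ex:unravel}
There are three players and three issues. On each issue, a compromise gives utility $1$ to everyone, and for each $i$ another alternative gives $i+0.1$ to player $i$ alone. Both shares equal $(1.1,2.1,3.1)$. Compromising throughout gives $(3,3,3)$, so player $3$ must decide an issue. Two compromises are not enough for player $2$, and one is not enough for player $1$. Thus every outcome satisfying PPS gives utilities $(1.1,2.1,3.1)$.
\end{example}

\begin{example}\label{ex:step}
This example adapts a construction from~\cite{CFS17}. There are $n$ issues. In the current outcome, each player $i<n$ gets $1-q$ from issue $i$ and $q$ from issue $n$, where $q=(\ln n)/n$. Player $n$ must be given an issue to decide, and her choice will be worthless to the others. If she takes issue $n$, the product of their utilities is multiplied by $(1-q)^{n-1}=O(1/n)$. If she takes any other issue, it is multiplied by $q$. So the cost of a single repair step is not bounded by a constant.
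\end{example}

\section{The Exact Price of PPS}\label{sec:pps}

We show that nothing is worse than the $n$-player version of Example~\ref{ex:unravel}.

\begin{theorem}\label{thm:pps}
For every $n$, the price of PPS is $n/(n!)^{1/n}$. For $\alpha\in(0,1]$, the price of $\alpha$-PPS is at least $\alpha n/(n!)^{1/n}$ and at most $e^\alpha$. On ordered instances, the same statements hold for both PPS and RRS.
\end{theorem}

The upper bounds hold for a more general kind of share. Fix a partition of the issues into $n$ possibly empty bundles $G_1,\dots,G_n$, and let
\[
\tau_i=\min_{g\in[n]}\ \sum_{t\in G_g}u^t_{max}(i).
\]
Whichever bundle player $i$ is allowed to decide, she receives at least $\tau_i$.

\begin{lemma}\label{lem:bundles}
For every such partition, every outcome $\vd$, and every $\alpha\in(0,1]$, there are an outcome $\vc$ and an integer $j\in\{0,\dots,n\}$ such that $u_i(\vc)\ge\alpha\tau_i$ for all $i$, and
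\[
\prod_{i\in N}u_i(\vc)\ \ge\ \frac{j!}{(\alpha n)^j}\prod_{i\in N}u_i(\vd).
\]
\end{lemma}

We will start from $\vd$ and repeatedly hand a bundle to a player who is short of her share. By Example~\ref{ex:step}, the product of utilities is too crude a measure of progress, so we first construct a better one.

Let $v_{ig}=\sum_{t\in G_g}u_i^t(d_t)$, and let $v_i(S)=\sum_{g\in S}v_{ig}$ for $S\subseteq[n]$. Write $(n)_k=n!/(n-k)!$. For a set $I$ of players and a set $S$ of bundles with $|I|=|S|=s$, define
\[
\Phi(I,S)=\sum_{\sigma:I\to S}\omega_s\big(|\sigma(I)|\big)\prod_{i\in I}v_{i\sigma(i)},
\qquad\text{where}\qquad
\omega_s(k)=\frac{(s-k)!\,(n)_k}{n^s}.
\]
The sum is over all maps $\sigma$, and $\Phi(\emptyset,\emptyset)=1$. If every weight were $1$, this would be $\prod_{i\in I}v_i(S)$. If injective maps had weight $1$ and the rest had weight $0$, it would be a permanent. Our weights are constant when $s=n$, and increasingly favor injective maps as $s$ falls.

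\begin{lemma}\label{lem:potential}
Let $|I|=|S|=s$. The function $\Phi$ has the following properties.
\begin{enumerate}
\item[(a)] $\Phi(N,[n])=\dfrac{n!}{n^n}\prod_{i\in N}u_i(\vd)$.
\item[(b)] $\Phi(I,S)\le\dfrac{(n)_s}{n^s}\prod_{i\in I}v_i(S)$.
\item[(c)] For every $i\in I$, we have $\Phi(I,S)\le v_i(S)\cdot\max_{g\in S}\Phi(I\setminus\{i\},S\setminus\{g\})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $\omega_n(k)=n!/n^n$ for every $k$. Part (b) holds because $(s-k)!\le(n-k)_{s-k}$, which gives $\omega_s(k)\le(n)_s/n^s$.

For (c), let $I'=I\setminus\{i\}$. Grouping the maps by the bundle $b$ assigned to $i$ gives $\Phi(I,S)=\sum_{b\in S}v_{ib}\Psi_b$, where
\[
\Psi_b=\sum_{\sigma:I'\to S}\omega_s\big(|\sigma(I')\cup\{b\}|\big)\prod_{i'\in I'}v_{i'\sigma(i')}.
\]
Fix $b$. Set $\lambda_b=(n-s+1)/n$, and set $\lambda_g=1/n$ for the other $s-1$ bundles $g\in S$. These numbers are nonnegative and sum to $1$. We claim that
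\begin{equation}\label{eq:identity}
\Psi_b=\sum_{g\in S}\lambda_g\,\Phi(I',S\setminus\{g\}).
\end{equation}
Consider a map $\sigma:I'\to S$ with image $K$, and let $k=|K|\le s-1$. Its coefficient on the right-hand side is $\omega_{s-1}(k)\sum_{g\in S\setminus K}\lambda_g$. If $b\in K$, this equals
\[
\frac{(s-1-k)!\,(n)_k}{n^{s-1}}\cdot\frac{s-k}{n}=\omega_s(k).
\]
If $b\notin K$, it equals
\[
\frac{(s-1-k)!\,(n)_k}{n^{s-1}}\cdot\frac{(s-k-1)+(n-s+1)}{n}=\frac{(s-1-k)!\,(n)_{k+1}}{n^s}=\omega_s(k+1).
\]
In both cases it agrees with the coefficient in $\Psi_b$, which proves Equation~\eqref{eq:identity}. Hence every $\Psi_b$ is at most $\max_g\Phi(I',S\setminus\{g\})$, and (c) follows.
\end{proof}

Part (c) holds for \emph{every} player in $I$. This matters because we have no say in who falls short next.

\begin{proof}[Proof of Lemma~\ref{lem:bundles}]
Begin with $I=N$ and $S=[n]$. As long as some $i\in I$ has $v_i(S)<\alpha\tau_i$, choose $g\in S$ maximizing $\Phi(I\setminus\{i\},S\setminus\{g\})$, let $i$ decide all issues in $G_g$, and remove $i$ from $I$ and $g$ from $S$. When no such player is left, follow $\vd$ on the bundles still in $S$. Call the resulting outcome $\vc$.

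A removed player receives at least $\tau_i$. A player who remains receives at least $v_i(S)\ge\alpha\tau_i$. So $\vc$ provides the required shares.

Suppose that $j$ players were removed, and let $s=n-j$. At the moment player $i$ was removed, we had $v_i(S)<\alpha\tau_i\le\alpha u_i(\vc)$. Apply Lemma~\ref{lem:potential}(c) to each removal, and then part (b) to the final pair $(I,S)$. Together with part (a), this gives
\[
\frac{n!}{n^n}\prod_{i\in N}u_i(\vd)
\ \le\ \Phi(I,S)\prod_{i\notin I}\alpha u_i(\vc)
\ \le\ \alpha^j\,\frac{(n)_s}{n^s}\prod_{i\in N}u_i(\vc).
\]
Since $n!/(n)_s=j!$, this is the desired inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pps}]
We first prove the upper bounds. If every bundle has at least $p$ issues, then $\tau_i\ge\pps_i$. In an ordered instance, take $G_g=\{g,n+g,2n+g,\dots\}\cap T$. For $k\le p$, the $k$th issue in each bundle has index at most $kn$, so $\tau_i\ge\rrs_i$. In either case, apply Lemma~\ref{lem:bundles} with $\vd$ an MNW outcome.

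For $\alpha=1$, the factor $j!/n^j$ is nonincreasing on $\{0,\dots,n\}$, so it is at least $n!/n^n$. For general $\alpha$, we have $(\alpha n)^j/j!\le e^{\alpha n}$. Taking $n$th roots gives both upper bounds.

For the lower bound, fix $\eta>0$ and take $n$ issues. Each has a compromise worth $1$ to everyone and, for each $i$, an alternative worth $(i+\eta)/\alpha$ to player $i$ and $0$ to the others. This instance is ordered, and $\pps_i=\rrs_i=(i+\eta)/\alpha$. Compromising on every issue gives Nash welfare $n$.

Consider an outcome satisfying $\alpha$-PPS, and suppose it has $s\ge1$ compromises. Each player $i\ge s$ needs utility $i+\eta>s$, so her own alternative must be chosen somewhere. There are $n-s+1$ such players and only $n-s$ other issues, a contradiction. Hence there are no compromises, and each player decides exactly one issue. The Nash welfare is $\alpha^{-1}\prod_i(i+\eta)^{1/n}$, which tends to $(n!)^{1/n}/\alpha$ as $\eta\to0$.
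\end{proof}

\section{Providing RRS in Polynomial Time}\label{sec:rrs}

The previous argument has two limitations. Evaluating $\Phi$ from its definition takes time exponential in $n$. Also, when players rank the issues differently, there need not be one partition whose bundles all meet everyone's round robin share. We overcome both at the expense of a larger constant.

\begin{theorem}\label{thm:rrs}
Given any public decision making instance and any outcome $\vd$, one can compute in polynomial time an outcome $\vc$ that satisfies RRS and has $\NW(\vc)\ge\NW(\vd)/(2e^{5/3})$. In particular, the price of RRS is less than $11$.
\end{theorem}

We may assume that $m=pn$ with $p\ge1$, because padding with worthless issues up to the next multiple of $n$ changes no round robin share. Each player sorts the issues by $u^t_{max}(i)$, in nonincreasing order, and cuts her list into $p$ consecutive \emph{blocks} of size $n$. If she decides one issue from each of her blocks, she receives at least $\rrs_i$.

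For $I\subseteq N$ and $S\subseteq T$, call the pair $(I,S)$ \emph{valid} if the issues outside $S$ can be matched bijectively to the blocks of the players outside $I$, with each issue matched to a block containing it. Note that this forces $|S|=|I|p$.

The first step is to show that, whoever leaves $I$ next, there are $|I|$ disjoint ways to accommodate her. We use three standard facts about matroids (see~\cite{Sch03}).
\begin{itemize}
\item In a bipartite graph, the subsets of one side that can be matched into the other side are the independent sets of a matroid.
\item If $|X|\le s\cdot\operatorname{rank}(X)$ for every subset $X$ of a matroid, then its ground set can be partitioned into $s$ independent sets, in polynomial time given an independence test~\cite{Edm65}.
\item For bases $B,B'$ and $t\in B\setminus B'$, there is $t'\in B'\setminus B$ such that both $B-t+t'$ and $B'-t'+t$ are bases.
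\end{itemize}

\begin{lemma}\label{lem:matroid}
Let $(I,S)$ be valid, let $i\in I$, and let $s=|I|$. There is a matroid on $S$, with a polynomial time independence test, such that $(I\setminus\{i\},S\setminus B)$ is valid for every base $B$. Moreover, $S$ can be partitioned into $s$ bases in polynomial time.
\end{lemma}

\begin{proof}
Let $J=N\setminus I$ and $R=T\setminus S$, and fix a matching that witnesses validity. Form the bipartite graph that joins each block of a player in $J\cup\{i\}$ to the $n$ issues in it. Call $X\subseteq S$ independent if $R\cup X$ can be matched in this graph. This defines a matroid, namely the contraction by $R$ of the matroid of matchable sets.

We construct a fractional matching. Each block of $i$ puts weight $1/n$ on each of its edges. Each block of a player in $J$ puts $1/(sn)$ on each of its edges, and a further $1-1/s$ on its matched edge. Every block then has total weight $1$. Each issue lies in exactly one block of each player, so an issue in $S$ has total weight
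\[
\frac1n+\frac{n-s}{sn}=\frac1s,
\]
and an issue in $R$ has total weight $1/s+(1-1/s)=1$.

The bipartite matching polytope is integral. Hence there is a random matching that always covers all the blocks and all of $R$, and covers each issue in $S$ with probability $1/s$. It follows that the matroid has rank $p$, and that each of its bases gives a valid pair. The issues of $S$ covered by the random matching form a base, so $|X|/s\le\operatorname{rank}(X)$ for every $X\subseteq S$. Thus $S$ can be partitioned into $s$ independent sets. As $|S|=sp$, all of them are bases.
\end{proof}

Since the partition changes from step to step, we need a new potential. For $S\subseteq T$, now write $v_j(S)=\sum_{t\in S}u_j^t(d_t)$, and define
\[
\psi_j(S)=\max\Big\{v_j(S),\ 2\max_{t\in S}u_j^t(d_t)\Big\},
\]
with $\psi_j(\emptyset)=0$. Then $v_j(S)\le\psi_j(S)\le2v_j(S)$. If a player gets at least half of her utility from one issue, protecting that issue preserves her potential. This removes the obstacle in Example~\ref{ex:step}.

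\begin{lemma}\label{lem:step}
In the setting of Lemma~\ref{lem:matroid}, one can find in polynomial time a base $B$ with
\[
\prod_{j\in I\setminus\{i\}}\psi_j(S\setminus B)\ \ge\ e^{-5/3}\prod_{j\in I\setminus\{i\}}\psi_j(S).
\]
\end{lemma}

\begin{proof}
Let $D$ be the set of players $j\in I\setminus\{i\}$ for whom $u_j^t(d_t)<v_j(S)/2$ for all $t\in S$, and let $k=|D|$. For each of the other $s-1-k$ players $j\in I\setminus\{i\}$, \emph{protect} an issue $t\in S$ that maximizes $u_j^t(d_t)$. Their potentials do not decrease if $B$ avoids the protected issues.

Among the $s$ disjoint bases of Lemma~\ref{lem:matroid}, at least $k+1$ avoid all protected issues. Let $y\in[0,1]^S$ be the average of the indicator vectors of $k+1$ of them. Then $y_t\le z$ for all $t$, where $z=1/(k+1)$.

For $j\in D$, let $a_{jt}=u_j^t(d_t)/v_j(S)$. These numbers are less than $1/2$ and sum to $1$ over $t\in S$. Define
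\[
Q(y)=\sum_{j\in D}\Bigg[\sum_t\Big(a_{jt}+\frac43a_{jt}^2\Big)y_t+\frac43\sum_{t\ne t'}a_{jt}a_{jt'}y_ty_{t'}\Bigg],
\]
where the last sum is over ordered pairs. Using $kz=1-z$, we get
\[
Q(y)\le k\Big(z+\frac23z+\frac43z^2\Big)=(1-z)\Big(\frac53+\frac43z\Big)\le\frac53.
\]

We now round $y$ to a base without increasing $Q$. The polynomial $Q$ is multilinear with nonnegative coefficients, so it is concave along every direction $e_t-e_{t'}$, where $e_t$ is the $t$th unit vector. Take two distinct bases $B_1,B_2$ in the convex combination that represents $y$. Find $t\in B_1\setminus B_2$ and $t'\in B_2\setminus B_1$ such that $B_1-t+t'$ and $B_2-t'+t$ are bases. Replacing $B_1$ by the former, or $B_2$ by the latter, moves $y$ in opposite directions along $e_t-e_{t'}$. One of the two moves does not increase $Q$, and we make that move. After at most $p$ moves the two bases coincide, and we merge them. After $k$ merges, a single base $B$ remains. It avoids the protected issues, because no move introduces a new issue.

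Let $L_j=\sum_{t\in B}a_{jt}$. Evaluating $Q$ at the indicator vector of $B$ gives
\[
\sum_{j\in D}\Big(L_j+\frac43L_j^2\Big)\le\frac53.
\]
In particular, every $L_j<0.81$. The function $(-\ln(1-L)-L)/L^2=\sum_{r\ge2}L^{r-2}/r$ is increasing, and at $L=0.81$ it is less than $1.3$. Hence $-\ln(1-L_j)\le L_j+\frac43L_j^2$, and so $\prod_{j\in D}(1-L_j)\ge e^{-5/3}$. Finally, for $j\in D$ we have $\psi_j(S\setminus B)\ge v_j(S\setminus B)=(1-L_j)\psi_j(S)$.
\end{proof}

\begin{algorithm}[ht]
\KwIn{An instance with $m=pn$, and an outcome $\vd$}
\KwOut{An outcome $\vc$ satisfying RRS}
$I\gets N$ and $S\gets T$\;
\While{some $i\in I$ has $v_i(S)<\rrs_i$}{
 Find a base $B$ for $(I,S)$ and $i$ by Lemma~\ref{lem:step}\;
 $I\gets I\setminus\{i\}$ and $S\gets S\setminus B$\;
}
Match the issues outside $S$ to the blocks of the players outside $I$\;
Let each player outside $I$ decide the issues matched to her blocks, and set $c_t=d_t$ for $t\in S$\;
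\Return $\vc$\;
\caption{Repairing an outcome so that it satisfies RRS}
\label{alg:repair}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:rrs}]
Run Algorithm~\ref{alg:repair}. The pair $(I,S)$ is valid throughout, and there are at most $n$ iterations, each taking polynomial time. A player who leaves $I$ decides one issue in each of her blocks. A player who stays has $u_i(\vc)\ge v_i(S)\ge\rrs_i$. Thus $\vc$ satisfies RRS.

Let $\hat\psi_i$ be the value of $\psi_i(S)$ at the start of the iteration in which $i$ leaves $I$, or at the end if she never leaves. In both cases $u_i(\vc)\ge v_i(S)\ge\hat\psi_i/2$ for the set $S$ at that moment. Applying Lemma~\ref{lem:step} to each iteration gives
\[
\prod_{i\in N}\hat\psi_i\ \ge\ e^{-5n/3}\prod_{i\in N}\psi_i(T)\ \ge\ e^{-5n/3}\prod_{i\in N}u_i(\vd).
\]
Therefore $\NW(\vc)\ge\NW(\vd)/(2e^{5/3})$.
\end{proof}

\section{Maximum Nash Welfare for Private Goods}\label{sec:private}

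For private goods, unconstrained MNW already provides a constant fraction of RRS. We now identify this constant. Let
\[
b_1=1,\qquad b_{k+1}=b_k(b_k+1),\qquad h=\sum_{k\ge1}\frac1{b_k}=1.69103\ldots
\]
The numbers $b_k+1=2,3,7,43,\dots$ form Sylvester's sequence. Each $b_k+1$ divides $b_r$ for $k<r$. Since $1/(b_k+1)=1/b_k-1/b_{k+1}$, we also have
\begin{equation}\label{eq:sylvester}
\sum_{k<r}\frac1{b_k+1}=1-\frac1{b_r}.
\end{equation}

\begin{theorem}\label{thm:mnw}
For private goods, every MNW allocation satisfies $(1/h)$-RRS. For every $\varepsilon>0$, there is an instance whose unique MNW allocation violates $(1/h+\varepsilon)$-RRS.
\end{theorem}

The guarantee improves on the bound of $n/(2n-1)$ from~\cite{CFS17} for every $n\ge4$. To prove it, we show that from one player's point of view, an MNW allocation is a bin packing in which her own bin is not full. For an integer $q\ge1$ and $y\in(0,1)$, let $f_q(y)$ be the largest integer strictly less than $(q+1)y$, and let $f_q(0)=0$.

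\begin{lemma}\label{lem:packing}
Consider an MNW allocation and a player $i$ with $\rrs_i>0$. Then $u_i(A_i)>0$. Scale her utilities so that $u_i(A_i)=1$, and for $k\in[p]$ let $y_k=x_k/(1+x_k)$, where $x_k=u^{(kn)}_{max}(i)$. Then
\begin{equation}\label{eq:constraints}
\sum_{k=1}^p y_k\le1,\qquad\text{and}\qquad\sum_{k=1}^p f_q(y_k)\le q-1\quad\text{for every integer }q\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Player $i$ values at least $n$ goods positively. If $u_i(A_i)=0$, some other player owns two of them. Transferring to $i$ the one that its owner values less enlarges the set of players with positive utility. This is impossible in an MNW allocation, so $u_i(A_i)>0$.

For each good $g$, let $y(g)=u_i(g)/(1+u_i(g))$. Suppose that $j\ne i$ owns a good $g$ with $u_i(g)>0$. Then $u_j(A_j)>0$, since otherwise giving $g$ to $i$ would improve the MNW objective. Next,
\[
\big(1+u_i(g)\big)\Big(1-\frac{u_j(g)}{u_j(A_j)}\Big)\le1.
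\]
This is trivial if the second factor is zero, and otherwise says that transferring $g$ to $i$ does not increase the product. Rearranging gives $y(g)\le u_j(g)/u_j(A_j)$. Hence $\sum_{g\in A_j}y(g)\le1$ for each $j\ne i$. The same bound holds for $j=i$, because $y(g)\le u_i(g)$.

Fix $q$. For $j\ne i$, the integer $\sum_{g\in A_j}f_q(y(g))$ is strictly less than $q+1$, so it is at most $q$. For player $i$'s own goods we can do better. If $f_q(y(g))=\ell\ge1$, then $\ell\le q$ and $y(g)>\ell/(q+1)$, so
\[
u_i(g)>\frac{\ell}{q+1-\ell}\ge\frac{\ell}{q}.
\]
As $u_i(A_i)=1$, it follows that $\sum_{g\in A_i}f_q(y(g))\le q-1$.

Summing over all players, we get $\sum_gy(g)\le n$ and $\sum_gf_q(y(g))\le nq-1$. Each of the $n$ goods in positions $(k-1)n+1,\dots,kn$ of player $i$'s ranking has $y(g)\ge y_k$, and $f_q$ is nondecreasing. Therefore $n\sum_ky_k\le n$ and $n\sum_kf_q(y_k)\le nq-1$. Dividing by $n$ and using integrality completes the proof.
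\end{proof}

The constraints in Equation~\eqref{eq:constraints} allow $y_k=1/(b_k+1)$. The next lemma, proved in the appendix, shows that the limiting value of this choice cannot be beaten.

\begin{lemma}\label{lem:extremal}
If $1>y_1\ge\dots\ge y_p\ge0$ satisfy Equation~\eqref{eq:constraints}, then $\sum_{k=1}^py_k/(1-y_k)<h$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mnw}]
A player with $\rrs_i=0$ needs nothing. For any other player, Lemmas~\ref{lem:packing} and~\ref{lem:extremal} give $\rrs_i/u_i(A_i)=\sum_ky_k/(1-y_k)<h$.

For tightness, fix $r\ge1$ and $\eta>0$, and let $n=b_{r+1}$. For each $k\in[r]$, create $n/(b_k+1)$ players of \emph{type} $k$. By Equation~\eqref{eq:sylvester}, this makes $n-1$ players, and we call the remaining one player $1$. Each player of type $k$ has a separate set of $b_k+1$ goods. Each of these goods is worth $1$ to her, $1/b_k$ to player $1$, and $0$ to everyone else. One last good is worth $1+\eta$ to player $1$ and $0$ to everyone else. Apart from this good, player $1$ sees exactly $n$ goods of value $1/b_k$ for each $k\in[r]$. Hence $\rrs_1=\sum_{k\le r}1/b_k$.

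Let $A$ be the allocation that gives player $1$ only the last good and gives every other player her own set. It has positive Nash welfare, so an MNW allocation gives each good to someone who values it. Suppose that in such an allocation, player $1$ takes $\ell_j$ goods from the set of player $j$, with not all $\ell_j$ zero. Write $\beta_j=b_k$ if $j$ has type $k$. Relative to $A$, the product of utilities is multiplied by
\[
\Big(1+\frac1{1+\eta}\sum_j\frac{\ell_j}{\beta_j}\Big)\prod_j\Big(1-\frac{\ell_j}{\beta_j+1}\Big)
<\prod_j\frac{(\beta_j+\ell_j)(\beta_j+1-\ell_j)}{\beta_j(\beta_j+1)}\le1,
\]
where the last step uses $(\beta+\ell)(\beta+1-\ell)=\beta(\beta+1)-\ell(\ell-1)$. This is a contradiction, so $A$ is the unique MNW allocation. It gives player $1$ a $(1+\eta)/\sum_{k\le r}(1/b_k)$ fraction of her round robin share, which tends to $1/h$ as $r\to\infty$ and $\eta\to0$.
\end{proof}

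\section{Discussion}

For public decisions, the conflict between Nash welfare and the two shares is lopsided. Optimizing Nash welfare alone can cost a player nearly a factor of $n$ in her share, whereas imposing the shares costs only a constant factor in Nash welfare. This is an argument for treating the shares as constraints and Nash welfare as the objective.

The main question we leave open is the exact price of RRS when players rank the issues differently. We know of no instance worse than the one in Theorem~\ref{thm:pps}, but Lemma~\ref{lem:potential} relies on a partition that stays fixed during the repair. It would also be good to match the factor $e$ for PPS with a polynomial time repair, and to find the price of $\alpha$-PPS for $\alpha<1$, where our bounds for large $n$ are $\max\{1,\alpha e\}$ and $e^\alpha$. Finally, RRS, proportionality up to one issue, and PO are compatible~\cite{Kahana26}. Our repairs do not address the second of these axioms, and we do not know whether all three can be had at a constant price.

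\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:extremal}}

Let $\varphi(y)=y/(1-y)$, which is increasing and convex on $[0,1)$. If $y_k\le1/(b_k+1)$ for all $k$, then $\sum_k\varphi(y_k)\le\sum_{k\le p}1/b_k<h$, and we are done. Otherwise, let $r$ be the first index with $y_r>1/(b_r+1)$. We apply Equation~\eqref{eq:constraints} with $q=b_r$, noting that $f_q(y_r)\ge1$.

If $r=1$, then $q=1$ and the constraint is violated. If $r=2$, then $q=2$ and $f_q(y_1)\ge f_q(y_2)\ge1$, so it is again violated. Hence $r\ge3$. Write $b=b_{r-1}\ge2$, so that $b_r=b^2+b$.

\para{An earlier term must be small.} Suppose that $(q+1)y_k>b_r/(b_k+1)$ for every $k<r$. The right-hand sides are integers, so by Equation~\eqref{eq:sylvester},
\[
\sum_{k\le r}f_q(y_k)\ge\sum_{k<r}\frac{b_r}{b_k+1}+1=q,
\]
a contradiction. Thus some $k<r$ has
\[
y_k\le\frac1{b_k+1}-\frac1{(b_k+1)(b_r+1)}\le\frac1{b_k+1}-\delta,
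\qquad\text{where }\delta=\frac1{(b+1)(b_r+1)}.
\]

\para{A majorizing sequence.} Define $y^*_k=1/(b_k+1)$ for $k\le r-2$, $y_k^*=0$ for $k>r$, and
\[
y^*_{r-1}=\frac1{b+1}-\delta=\frac{b}{b^2+b+1},
\qquad
y^*_r=\frac1b-y^*_{r-1}=\frac{b+1}{b(b^2+b+1)}.
\]
We claim that $\sum_{k\le\ell}y_k\le\sum_{k\le\ell}y^*_k$ for every $\ell\in[p]$. For $\ell\le r-2$, this follows from the choice of $r$. For $\ell=r-1$, it follows from the choice of $r$ and the previous paragraph. For $\ell\ge r$, the right-hand side equals $1$ by Equation~\eqref{eq:sylvester}.

The derivatives $\varphi'(y_k)$ are positive and nonincreasing in $k$. Convexity and summation by parts therefore give
\[
\sum_k\big(\varphi(y^*_k)-\varphi(y_k)\big)\ge\sum_k\varphi'(y_k)(y^*_k-y_k)\ge0.
\]

\para{Evaluating the bound.} We have $\varphi(y_k^*)=1/b_k$ for $k\le r-2$, and
\[
\varphi(y^*_{r-1})=\frac{b}{b^2+1}=\frac1b-\frac1{b(b^2+1)},
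\qquad
\varphi(y^*_r)=\frac{b+1}{b^3+b^2-1}=\frac1{b^2}+\frac1{b^2(b^3+b^2-1)}.
\]
Since $b(b^2+1)\le b^2(b+1)$,
\[
\frac1{b^2}-\frac1{b(b^2+1)}\le\frac1{b^2}-\frac1{b^2(b+1)}=\frac1{b_r}.
\]
Also, $b_{r+1}=(b^2+b)(b^2+b+1)$, so for $b\ge2$,
\[
b^2(b^3+b^2-1)-b_{r+1}=b\,(b^4-2b^2-3b-1)>0.
\]
Hence $\varphi(y^*_{r-1})+\varphi(y^*_r)\le1/b_{r-1}+1/b_r+1/b_{r+1}$. We conclude that $\sum_k\varphi(y_k)\le\sum_{k\le r+1}1/b_k<h$. \qed

\end{document}
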